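# Lower Bounds for Quasi-Normal Descriptions of Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Ye and Zhang proved that concave inequalities, together with affine equality and complementarity constraints, are always quasi-normal. We prove a converse: after a blow-up at a flat part of the feasible set, quasi-normal Lipschitz constraints can be replaced by concave minorants without changing the solutions. This has three consequences. First, if there is no abstract constraint and the feasible set is, for instance, semialgebraic, then quasi-normality forces a sharp lower bound on the number of constraints. Second, the enhanced Fritz John conditions hold for complementarity functions that are only continuous near the minimizer and differentiable at it. This requires a convex abstract set, and other constraints that are lexicographically smooth or define a semialgebraic set. Third, there is a finite union of polyhedral cones whose limiting normal cone is overestimated by the multipliers of every quasi-normal Lipschitz description with a convex abstract set.

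**Keywords** Quasi-normality · Enhanced Fritz John conditions · Mathematical program with equilibrium constraints · Limiting normal cone · Lower bound

## 1 Introduction

This paper concerns the limits of the enhanced multiplier theory of Ye and Zhang [1] for the nonsmooth Mathematical Program with Equilibrium Constraints (MPEC). The theory rests on quasi-normality, which goes back to Hestenes [2] and Bertsekas and Ozdaglar [3]. It was adapted to smooth MPECs in [4] and to Lipschitz programs in [5]. In [1], quasi-normality yields enhanced Mordukhovich (M-) stationarity, an upper estimate of the limiting normal cone and, under additional assumptions, a local error bound. More general error bound results are in [6, 7], and conditions sharper than M-stationarity for smooth data are in [8, 9].

These works start from a given description of the feasible set. Lipschitz functions allow a great many descriptions. For example, every closed set is described, with an error bound, by one inequality on its distance function. We ask how short a *quasi-normal* description can be, and whether one can always be found that makes the normal cone estimate exact. We know of no earlier lower bound for either question.

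Our tool is a converse of [1, Theorem 2.2], the result that concave systems are automatically qualified. It first gives a sharp bound on the number of constraints when the feasible set has a flat limit, as semialgebraic sets do. Thus an isolated point of $\mathbb R^n$ needs at least $n$ functions in a quasi-normal description without an abstract set, although three metrically regular Lipschitz equations suffice in every dimension.

The same tool weakens the assumption in [1] that the complementarity functions are $C^1$. Multiplier rules without continuous differentiability were obtained by Halkin [10], Ioffe [11] and Ye [12], and we follow Halkin in using Brouwer's theorem. Those rules are not enhanced, and the recent enhanced rule in [13] uses the convex-valued tangential subdifferential. We keep both the limiting subdifferential and the enhanced sequence condition. We need the abstract set to be convex, and the other constraints either to be lexicographically smooth [14] or to define a semialgebraic set.

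Finally, we combine this rule with a polyhedral example, related in spirit to Bressan's counterexample [15], to answer the second question negatively for descriptions with a convex abstract set. The obstruction persists when auxiliary variables are allowed, provided that the lifted set is semialgebraic or the data are lexicographically smooth.

Section 2 contains the reduction to concave constraints, and Sect. 3 the bound on the number of constraints. Section 4 treats enhanced stationarity and the normal cone estimate. Section 5 concludes.

## 2 Quasi-Normality and Concavity

We consider

$$
\text{(MPEC)}\qquad \min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad 0\le G(x)\perp H(x)\ge 0,
$$

where $\mathcal X\subset\mathbb R^n$ is closed, $h$ has $p$ components, $g$ has $q$, and $G,H$ have $m$. Let $\mathcal C$ be the feasible set and $x^*\in\mathcal C$. The functions $f,h,g$ are Lipschitz near $x^*$. Unless stated otherwise, $G,H$ are $C^1$.

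As in [1], $A(x^*)$ indexes the active inequalities. The sets $I_{00}$, $I_{0+}$ and $I_{+0}$ index the pairs for which both functions, only $G_l$, and only $H_l$ vanish at $x^*$, respectively. We write $\partial$ and $\mathcal N$ for the limiting subdifferential and normal cone, and $\mathbb B$ for the closed unit ball. Sets converge in the Painlevé–Kuratowski sense [16].

Call a sequence $\{x^k\}\subset\mathcal X$ converging to $x^*$ *compatible* with $(\lambda,\mu,\gamma,\nu)$ if each of

$$
\lambda_ih_i(x^k),\qquad \mu_ig_i(x^k),\qquad -\gamma_lG_l(x^k),\qquad -\nu_lH_l(x^k)
$$

is positive for all $k$ whenever its multiplier is nonzero.

**Theorem 2.1** ([1, Theorem 2.1]) *If $x^*$ is a local minimizer of (MPEC), then there are $\alpha,\lambda,\mu,\gamma,\nu$ such that*

(i) $0\in\alpha\partial f(x^*)+\sum_i\partial(\lambda_ih_i)(x^*)+\sum_i\mu_i\partial g_i(x^*)-\sum_l[\gamma_l\nabla G_l(x^*)+\nu_l\nabla H_l(x^*)]+\mathcal N_{\mathcal X}(x^*)$;

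(ii) $\alpha\ge0$, $\mu\ge0$, $\gamma_l=0$ *on* $I_{+0}$, $\nu_l=0$ *on* $I_{0+}$, *and for each* $l\in I_{00}$ *either* $\gamma_l,\nu_l>0$ *or* $\gamma_l\nu_l=0$;

(iii) $(\alpha,\lambda,\mu,\gamma,\nu)\ne0$;

(iv) *if $(\lambda,\mu,\gamma,\nu)\neq0$, then there is a compatible sequence with $f(x^k)<f(x^*)$ for all $k$.*

A *quasi-normal multiplier* is a vector $(\lambda,\mu,\gamma,\nu)$ that satisfies (ii) and has a compatible sequence. The point $x^*$ is *quasi-normal* ("MPEC generalized quasi-normal" in [1]) if no nonzero such vector satisfies (i) with $\alpha=0$. Let $\Lambda(x^*)$ be the union of the right-hand sides of (i), with $\alpha=0$, over all quasi-normal multipliers. By [1, Proposition 3.1], quasi-normality implies

$$
\mathcal N_{\mathcal C}(x^*)\subset\Lambda(x^*).\tag{1}
$$

Near $x^*$, we rewrite the functional constraints as inequalities $c_j(x)\le0$, $j\in\mathcal J$, and attach a compact set $D_j$ to each:

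- $h_i$, $-h_i$ and the active $g_i$, with $D_j=\partial c_j(x^*)$;
- $\pm G_l$ for $l\in I_{0+}$, $\pm H_l$ for $l\in I_{+0}$, and $-G_l,-H_l$ for $l\in I_{00}$, with $D_j=\{\nabla c_j(x^*)\}$;
- $\min\{G_l,H_l\}$ for $l\in I_{00}$, with $D_j=\{\nabla G_l(x^*),\nabla H_l(x^*)\}$.

**Lemma 2.1** *Let $\theta_j\ge0$ be not all zero and let $v_j\in D_j$. Suppose that $x^k\to x^*$ in $\mathcal X$ and that $c_j(x^k)>0$ whenever $\theta_j>0$. Then there is a nonzero $(\lambda,\mu,\gamma,\nu)$ that satisfies (ii), has $\{x^k\}$ as a compatible sequence, and for which the three sums in (i) together contain $\sum_j\theta_jv_j$.*

*Proof* A function and its negative cannot both have positive weight, so each equation receives a well-defined multiplier of the correct sign. Let $l\in I_{00}$. If $\min\{G_l,H_l\}$ has weight $\theta>0$, then $-G_l$ and $-H_l$ have weight zero. We then take $(\gamma_l,\nu_l)=(-\theta,0)$ or $(0,-\theta)$, according to $v_j$. Otherwise, we let $\gamma_l,\nu_l\ge0$ be the weights of $-G_l,-H_l$. □

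For a compact set $D$, let $\mathcal L(D)$ be the class of Lipschitz functions $\varphi:\mathbb R^n\to\mathbb R$ with $\partial\varphi(y)\subset D$ for all $y$. We use three standard facts [16, Chaps. 8–10].

- **(F1)** Every subgradient of a locally uniform limit of locally Lipschitz functions is a cluster point of subgradients of these functions at nearby points.
- **(F2)** The class $\mathcal L(D)$ is closed under finite minima, locally uniform limits, and the maps $\varphi\mapsto[\varphi(a+s\,\cdot)-b]/s$ with $s>0$.
- **(F3)** If a compact set $\Gamma$ contains almost every gradient of a Lipschitz function $\varphi$, then $\min_{v\in\Gamma}\langle v,y\rangle\le\varphi(y)-\varphi(0)\le\max_{v\in\Gamma}\langle v,y\rangle$.

For the rest of this section, $\mathcal X$ is convex and $N:=\mathcal N_{\mathcal X}(x^*)$. We fix a family $\mathcal K$ of subsets of $\mathcal J$, closed under taking subsets, and assume that for some $\sigma>0$,

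$$
\Big\|\sum_{j\in K}\theta_jv_j+\eta\Big\|\ge\sigma\sum_{j\in K}\theta_j
\qquad\text{for all }K\in\mathcal K,\ \theta_j\ge0,\ v_j\in D_j,\ \eta\in N.\tag{2}
$$

By compactness, such a $\sigma$ exists as soon as the left-hand side never vanishes for $\theta\neq0$.

**Definition 2.1** A *system* $(T,\varphi)$ consists of a closed convex set $T$ and functions $\varphi_j$, $j\in\mathcal A\subset\mathcal J$. Its solution set is $Z:=\{y\in T\mid\varphi_j(y)\le0\ \forall j\in\mathcal A\}$. The system is *admissible* if $\varphi_j\in\mathcal L(D_j)$ for all $j\in\mathcal A$, and

$$
\mathcal N_T(y)\subset N,\qquad \{j\mid\varphi_j(y)>0\}\in\mathcal K\qquad\text{for all }y\in T.
$$

The next result is the converse announced above. It assumes neither homogeneity nor directional differentiability.

**Theorem 2.2** *Let $(T,\varphi)$ be admissible, with $0\in Z\subset E$ for a linear subspace $E$. Let $\mathcal B\subset\mathcal A$ be such that $\varphi_j=0$ on $E$ for all $j\in\mathcal B$. Then there are nonempty compact sets $\Gamma_j\subset D_j\cap E^\perp$, $j\in\mathcal B$, such that the concave functions*

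$$
\hat\varphi_j(y):=\min_{v\in\Gamma_j}\langle v,y\rangle
$$

*satisfy $\hat\varphi_j\le\varphi_j$, and replacing $\varphi_j$ by $\hat\varphi_j$ for all $j\in\mathcal B$ leaves $Z$ unchanged.*

*Proof* Such a replacement preserves admissibility, because $\hat\varphi_j\le\varphi_j$ and $\hat\varphi_j\in\mathcal L(D_j)$ by (F2). It therefore suffices to treat one index $j\in\mathcal B$. Put

$$
Y:=\{y\in T\mid\varphi_i(y)\le0\ \forall i\ne j\}.
$$

Then $\varphi_j=0$ on $Z$ and $\varphi_j>0$ on $Y\setminus Z$. Let $M>\sigma$ bound the norms of the elements of $D_j$.

Step 1. We show that every $\chi\in\mathcal L(D_j)$ that is bounded below on $Y$ satisfies

$$
\chi(y)\ge\inf_Z\chi+\sigma\operatorname{dist}_Z(y)\qquad\forall y\in Y.\tag{3}
$$

Fix $y\in Y$ and $0<\varepsilon<\sigma$. The function $\chi+\varepsilon\|\cdot-y\|$ attains its minimum over $Y$ at some $\bar y$. Theorem 2.1 gives $\alpha,\mu_i\ge0$, not all zero, and vectors $v_i\in D_i$, $\eta\in N$ with

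$$
\Big\|\alpha v_j+\sum_{i\ne j}\mu_iv_i+\eta\Big\|\le\alpha\varepsilon .
$$

If $\bar y\notin Z$, then $\varphi_j>0$ near $\bar y$. Hence $\{j\}\cup\{i\mid\mu_i>0\}\in\mathcal K$, as witnessed by the sequence in (iv), or by $\bar y$ if $\mu=0$. This contradicts (2). So $\bar y\in Z$ and $\chi(y)\ge\chi(\bar y)+\varepsilon\|\bar y-y\|$. Letting $\varepsilon\uparrow\sigma$ proves (3).

Step 2. Define $\psi(a):=\inf_{e\in E}\varphi_j(a+e)$. Since $\varphi_j$ vanishes on $E$, the function $\psi$ is finite and $\psi(0)=0$. It is invariant under translations by $E$, and $\psi\le\varphi_j$. It is also a locally uniform limit of finite minima of translates of $\varphi_j$, so $\psi\in\mathcal L(D_j)$.

Every translate $\varphi_j(a+e+\cdot)$ is bounded below on $Y$, since $\varphi_j$ is Lipschitz and nonnegative on $Y$. Apply (3) to it, use $Z\subset E$, and take the infimum over $e\in E$. This gives

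$$
\psi(a+y)\ge\psi(a)\qquad\forall a\in\mathbb R^n,\ y\in Y.\tag{4}
$$

Step 3. Fix $a$ and put $\chi_s(y):=[\psi(a+sy)-\psi(a)]/s$ for $s>0$. These functions belong to $\mathcal L(D_j)$ and vanish on $E$. Suppose that $\chi_s\ge0$ on $Y$. Then (3) gives

$$
\chi_s(y)\ge\sigma\operatorname{dist}_Z(y)\ge\sigma\operatorname{dist}_E(y)\qquad\forall y\in Y.\tag{5}
$$

By the invariance of $\psi$ under $E$, for $(1-\sigma/M)s\le s'\le s$ and $y\in Y$,

$$
s'\chi_{s'}(y)\ge s\chi_s(y)-M(s-s')\operatorname{dist}_E(y)\ge0 .
$$

Since $\chi_1\ge0$ on $Y$ by (4), induction shows that (5) holds for all $s\in(0,1]$.

Step 4. Let $\Gamma_j$ be the closure of the set of gradients of $\psi$. It is a nonempty compact subset of $D_j\cap E^\perp$, and (F3) gives $\hat\varphi_j\le\psi\le\varphi_j$. Letting $s\downarrow0$ in (5) at the points $a$ where $\psi$ is differentiable, we get $\hat\varphi_j\ge\sigma\operatorname{dist}_Z$ on $Y$. Hence $\{y\in Y\mid\hat\varphi_j(y)\le0\}=Z$. □

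Admissible systems arise from (MPEC) by blow-up. A *frame* is a sequence $(x^k,t_k)$ with $x^k\in\mathcal X$, $x^k\to x^*$ and $t_k\downarrow0$. Along a frame we write

$$
S^k:=(S-x^k)/t_k\quad\text{for a set }S,\qquad c_j^k(y):=c_j(x^k+t_ky)/t_k .
$$

The frame has the *limit* $(T,\varphi)$ if $\mathcal X^k\to T$ and, locally uniformly, $c_j^k\to\varphi_j$ for $j\in\mathcal A$ and $c_j^k\to-\infty$ for $j\notin\mathcal A$.

We call it a *$\mathcal K$-frame* if, for each $R$ and all large $k$, the set of constraints violated at any point of $\mathcal X^k\cap R\mathbb B$ belongs to $\mathcal K$. In that case, the set of constraints of the limit that are violated at any point of $T$ also belongs to $\mathcal K$.

**Lemma 2.2** *Let $\mathcal J_0\subset\mathcal J$ consist of constraints that are Lipschitz near $x^*$ with $\partial c_j(x^*)\subset D_j$, and put $S:=\{x\in\mathcal X\mid c_j(x)\le0\ \forall j\in\mathcal J_0\}$. Along a $\mathcal K$-frame with limit $(T,\varphi)$,*

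$$
S^k\to\{y\in T\mid\varphi_j(y)\le0\ \ \forall j\in\mathcal J_0\cap\mathcal A\}.
$$

*Proof* Cluster points of $S^k$ clearly lie in the right-hand side. Conversely, let $y$ lie there, and take $y^k\in\mathcal X^k$ with $y^k\to y$. Let $R_k(u)$ be the Euclidean norm of $(\max\{c_j^k(u),0\})_{j\in\mathcal J_0}$, so that $R_k(y^k)\to0$. Let $u^k$ minimize $R_k+\frac\sigma2\|\cdot-y^k\|$ over $\mathcal X^k\cap(y^k+\mathbb B)$. Then $u^k\to y$.

Suppose that $R_k(u^k)>0$ for infinitely many $k$. For large such $k$, the sum and chain rules give $\|\sum_j\theta_j^kv_j^k+\eta^k\|\le\sigma/2$. Here $\theta^k\ge0$ is a unit vector supported on the violated constraints, and $v_j^k$, $\eta^k$ are subgradients and normals at $x^k+t_ku^k$. A subsequential limit contradicts (2). Hence $u^k\in S^k$ for large $k$. □

The construction can be repeated. Let $(T,\varphi)$ be a system with $\varphi_j\in\mathcal L(D_j)$, and let $z\in Z$. By the Arzelà–Ascoli theorem, some frame $(z,s_i)$ of this system has a limit, which we call a *zoom at $z$*. Its set is the tangent cone of $T$ at $z$, all of whose normals lie in $\mathcal N_T(z)$. Its functions correspond to the constraints active at $z$, vanish at $0$, and belong to $\mathcal L(D_j)$.

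A zoom of an admissible system is thus admissible. Its solution set is $\lim(Z-z)/s_i$, by Lemma 2.2 applied to $(T,\varphi)$ at $z$.

**Lemma 2.3**

(a) *A zoom of the limit of a frame is again the limit of a frame. Finitely many further sets or functions that converge at both stages can be carried along.*

(b) *Suppose that the solution set of an admissible system is a $C^1$ manifold near one of its points. Then some zoom has a linear subspace $E$ as its solution set, and all its functions vanish on $E$.*

*Proof* (a) Choose $z^k\in\mathcal X^k$ with $z^k\to z$. For fixed $i$, the data rescaled by $(x^k+t_kz^k,\,t_ks_i)$ converge, as $k\to\infty$, to the limit system rescaled by $(z,s_i)$. All the convergences involved are metrizable, so it suffices to let $k=k_i\to\infty$ fast enough.

(b) Among the points near which $Z$ is a manifold, choose $z$ with the fewest active constraints. These constraints are then active at all nearby points of $Z$. Zoom at $z$, and let $E$ be the tangent space. □

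## 3 The Number of Constraints

We call a linear subspace $E$ a *flat limit* of $\mathcal C$ at $x^*$ if $(\mathcal C-x^k)/t_k\to E$ for some $x^k\to x^*$ in $\mathcal C$ and $t_k\downarrow0$. One of dimension $d$ exists whenever $\mathcal C$ is a $d$-dimensional $C^1$ manifold near points arbitrarily close to $x^*$. In particular, a semialgebraic set has a flat limit of dimension at most its own.

**Theorem 3.1** *Let $\mathcal X=\mathbb R^n$, let $x^*$ be quasi-normal, and let $E$ be a flat limit of $\mathcal C$ at $x^*$. Then*

$$
n-\dim E\ \le\ p+m+\max\{|A(x^*)|+|I_{00}|-1,\ 0\}.\tag{6}
$$

*For all values of $p$, $m$, $|A(x^*)|$ and $|I_{00}|\le m$, equality is attained by affine constraints.*

*Proof* Let $\mathcal K$ consist of the sets $K$ such that all $c_j$, $j\in K$, are positive along a common sequence converging to $x^*$. Quasi-normality and Lemma 2.1 give (2). Since $\mathcal J$ is finite, every frame is a $\mathcal K$-frame.

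Along the frame defining $E$, the functions $c_j^k$ are equi-Lipschitz and $c_j^k(0)\le0$. A subsequence therefore has a limit, which is admissible by (F1). Its solution set is $E$ by Lemma 2.2. After the zoom of Lemma 2.3(b), the solution set is still $E$, and all the functions vanish on it. Theorem 2.2 with $\mathcal B=\mathcal A$ now gives

$$
E=\{y\mid\hat\varphi_j(y)\le0\ \ \forall j\in\mathcal A\}.
$$

We look for linear conditions that imply these concave inequalities.

- The two constraints $j,j'$ that come from an equation, or from a pair outside $I_{00}$, satisfy $\hat\varphi_j+\hat\varphi_{j'}\le\varphi_j+\varphi_{j'}=0$. By separation, $0\in\operatorname{conv}\Gamma_j+\operatorname{conv}\Gamma_{j'}$. Take $a\in\operatorname{conv}\Gamma_j$ with $-a\in\operatorname{conv}\Gamma_{j'}$. The equation $\langle a,y\rangle=0$ implies both constraints.
- A constraint that comes from $g$ follows from one inequality $\langle v,y\rangle\le0$ with $v\in\Gamma_j$.
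- Let $l\in I_{00}$. By symmetry, assume that the set $\Gamma_j$ attached to $\min\{G_l,H_l\}$, if present, contains $\nabla G_l(x^*)$. The constraints of this pair then follow from $\langle\nabla G_l(x^*),y\rangle=0$ and $\langle\nabla H_l(x^*),y\rangle\ge0$.

Hence a homogeneous linear system with $p+m$ equations and at most $|A(x^*)|+|I_{00}|$ inequalities has no nonzero solution in $E^\perp$. If (6) failed, some nonzero $y\in E^\perp$ would satisfy the equations, and all but at most one of the inequalities with equality. Then $y$ or $-y$ would be a solution, a contradiction.

For sharpness, take the inactive functions constant and the active functions linear. If $A(x^*)$ and $I_{00}$ are empty, take the latter independent. Otherwise, let their only linear relation be $\sum_{l\in I_{00}}(G_l+H_l)=\sum_{i\in A(x^*)}g_i$. The feasible set is their common kernel, so (6) is an equality. Quasi-normality holds by [1, Theorem 2.2]. □

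No such bound follows from an error bound, or even from metric regularity. The next example iterates the Hopf map, whose use for isolated singularities is classical [17].

*Example 3.1* For $x=(u,v)\in\mathbb C^2=\mathbb R^4$, put

$$
\Phi(x):=\big(|u|^2-|v|^2,\ 2u\bar v\big)/\|x\|\in\mathbb R^3,\qquad\Phi(0):=0 .
$$

This map is Lipschitz, semialgebraic and onto. For unit vectors, $\langle\Phi(x),\Phi(x')\rangle=2|\langle x,x'\rangle_{\mathbb C}|^2-1$. After multiplying $x'$ by a suitable phase, the angle between $x$ and $x'$ is therefore half the angle between their images. By homogeneity and the law of cosines,

$$
\|\Phi(x)\|=\|x\|,\qquad \operatorname{dist}_{\Phi^{-1}(y)}(x)\le\|\Phi(x)-y\|\quad\forall x,y .
$$

Both properties pass to $\Phi\times\mathrm{id}:\mathbb R^k\to\mathbb R^{k-1}$ and to compositions. So for each $n\ge4$ there is a Lipschitz map $h:\mathbb R^n\to\mathbb R^3$ with $h^{-1}(0)=\{0\}$ that is metrically regular with constant $1$. By Theorem 3.1, every quasi-normal description of this solution set with $\mathcal X=\mathbb R^n$ has $p+q+2m\ge n$.

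## 4 Enhanced Stationary Conditions and the Normal Cone Estimate

Following Nesterov [14], a function $c$ that is Lipschitz near $x^*$ is *lexicographically smooth* there if $c^{(0)}:=c'(x^*;\cdot)$ and all iterated directional derivatives $c^{(i)}:=(c^{(i-1)})'(d_i;\cdot)$ exist, for any directions $d_i$. The class contains the $C^1$, convex, concave and semialgebraic locally Lipschitz functions.

**Theorem 4.1** *Let $x^*$ be a local minimizer of (MPEC) with $\mathcal X$ convex. Assume of $G,H$ only that they are continuous near $x^*$ and differentiable at $x^*$. Then conclusions (i)–(iv) of Theorem 2.1 hold under either of the following conditions:*

(a) *all $h_i$ and all active $g_i$ are lexicographically smooth at $x^*$;*

(b) *after deleting some complementarity pairs, including all that are not $C^1$, the feasible set is semialgebraic near $x^*$.*

*Without (a) or (b), they still hold if, in (i), the subdifferentials of those $h_i,g_i$ that are not lexicographically smooth are replaced by their convex hulls.*

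*Proof* Let $x^*=0$ and $f(0)=0$. The last assertion contains case (a), so we prove that assertion and case (b).

Let $\mathcal J_0$ consist of the constraints that come from $h,g$ and, in case (b), from the undeleted pairs. For $j\notin\mathcal J_0$, put $\ell_j:=c_j'(0;\cdot)$. This is a linear function or a minimum of two, and $c_j(x)=\ell_j(x)+o(\|x\|)$.

We use the fact that a function bounded above by $o(\|x\|)$ has, near $0$, a nonnegative $C^1$ majorant whose value and gradient vanish at $0$ (see the proof of [16, Theorem 6.11]).

Step 1. Let $\omega$ be such a majorant of all $|c_j-\ell_j|$, $j\notin\mathcal J_0$, and put

$$
\mathcal R:=\{x\in\mathcal X\mid c_j(x)\le0\ (j\in\mathcal J_0),\ \ \ell_j(x)-\omega(x)\le0\ (j\notin\mathcal J_0)\}.
$$

If $f(x)\ge-o(\|x\|)$ on $\mathcal R$, then $0$ locally minimizes $f+\tilde\omega$ on $\mathcal R$ for another such majorant $\tilde\omega$. Apply Theorem 2.1 to this Lipschitz problem. Since $\ell_j-\omega\le c_j$ and $f\le f+\tilde\omega$, Lemma 2.1 gives (i)–(iv).

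We may thus assume that there are $\kappa>0$ and $\bar x^k\in\mathcal R$ with

$$
r_k:=\|\bar x^k\|\downarrow0,\qquad \bar x^k/r_k\to d,\qquad f(\bar x^k)\le-\kappa r_k .
$$

Let $\mathcal K$ consist of the sets $K$ such that $f<0$ and $c_j>0$ for all $j\in K$ along some sequence in $\mathcal X$ converging to $0$. If (2) holds for no $\sigma>0$, then Lemma 2.1 gives (i)–(iv) with $\alpha=0$. So we assume (2).

Step 2. A subsequence of the frame $(0,r_k)$ has a limit. Its set is the tangent cone of $\mathcal X$, its functions belong to $\mathcal L(D_j)$, and $d$ is one of its solutions. The rescaled objectives also converge along a subsequence, to a function that is negative at $d$.

Zoom at $d$ and carry $f$ along in Lemma 2.3(a). This gives a frame $(x^k,t_k)$ with

$$
f(x^k+t_ky)/t_k\to-\infty\quad\text{locally uniformly in }y.\tag{7}
$$

It is therefore a $\mathcal K$-frame, and its limit is admissible. Further zooms preserve these properties. We use them to reach the hypotheses of Theorem 2.2.

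In case (b), we also carry along the set $S$ of Lemma 2.2. The dilations of a closed semialgebraic set about one of its points converge to the tangent cone, which is again semialgebraic. This follows from curve selection and quantifier elimination [18]. Applying this twice shows that $\lim S^k$ is semialgebraic. The functions $\varphi_j$ with $j\notin\mathcal J_0$ are piecewise linear, so $Z$ is semialgebraic by Lemma 2.2. Thus $Z$ is a manifold near one of its points. Apply Lemma 2.3(b) and put $\mathcal B:=\mathcal A$.

For the last assertion, let $\mathcal B$ consist at each stage of the remaining constraints that come from pairs or from lexicographically smooth functions. For $j\in\mathcal B$, the function $\varphi_j$ is an iterated directional derivative, and hence positively homogeneous. If a positively homogeneous $\varphi$ vanishes at $z$, then $\varphi'(z;\cdot)$ is invariant under $\mathbb Rz$, and it keeps all translation invariances of $\varphi$.

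The functions $\varphi_j$, $j\in\mathcal B$, are therefore invariant under $E:=\mathbb Rd$. As long as there is $z\in Z\setminus E$, zoom at $z$ and replace $E$ by $E+\mathbb Rz$. After fewer than $n$ steps, $Z\subset E$ and these functions vanish on $E$.

Step 3. Apply Theorem 2.2. For $j\in\mathcal B$, let $P_j$ consist of one point of $\Gamma_j$. For $j\in\mathcal A\setminus\mathcal B$, let $P_j:=\operatorname{conv}D_j$. Using $\Gamma_j\subset E^\perp$ for $j\in\mathcal B$ and (F3) for the other indices, we obtain two properties.

- If $y\in T\setminus Z$, then there are $j\in\mathcal A$ and $v\in P_j$ with $\varphi_j(y)>0$ and $\langle v,y\rangle>0$.
- If $y\in Z$ and $\varphi_j(y)=0$, then there is $v\in P_j$ with $\langle v,y\rangle\ge0$.

Fix $\delta>0$. We claim that, for all large $k$, the compact convex set $Q_k:=\mathcal X^k\cap\mathbb B$ is covered by the relatively open sets

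$$
\{y\in Q_k\mid c_j^k(y)>0,\ \langle v,y\rangle>-\delta\},\qquad j\in\mathcal A,\ v\in P_j .
$$

Otherwise, there are uncovered points $y^k\to y\in T$ along a subsequence. The first property forces $y\in Z$. By (7) and local minimality, $x^k+t_ky^k$ is infeasible for large $k$. So $c_j^k(y^k)>0$ for some fixed $j$ along a further subsequence. Then $j\in\mathcal A$ and $\varphi_j(y)=0$, and the second property shows that $y^k$ is covered after all. This proves the claim.

Step 4. A partition of unity and the convexity of the $P_j$ give a continuous map $\Psi:Q_k\to\mathbb R^n$ of the form

$$
\Psi(y)=\sum_j\theta_j(y)v_j(y),\qquad v_j(y)\in P_j,\quad\theta_j(y)\ge0,\quad\sum_j\theta_j(y)=1.
$$

It satisfies $\langle\Psi(y),y\rangle\ge-\delta$, and $c_j^k(y)>0$ whenever $\theta_j(y)>0$.

By Brouwer's theorem, the map sending $y$ to the projection of $y-\Psi(y)-2\delta y$ onto $Q_k$ has a fixed point $y$. Since $0\in Q_k$, it satisfies $\langle\Psi(y)+2\delta y,y\rangle\le0$, whence $\|y\|^2\le1/2$. The ball constraint is thus inactive, and

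$$
-\Psi(y)-2\delta y\in\mathcal N_{\mathcal X}(x^k+t_ky).
$$

Let $\delta\downarrow0$ and $k=k(\delta)\to\infty$, and pass to a subsequence. We obtain $0\in\sum_j\theta_jv_j+N$ with $\theta\ne0$ and $v_j\in P_j$. The points $x^k+t_ky$ converge to $0$. They eventually satisfy $f<0$, and $c_j>0$ whenever $\theta_j>0$. Lemma 2.1, with convex hulls for $j\in\mathcal A\setminus\mathcal B$, gives (i)–(iv) with $\alpha=0$. □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, with (a) or (b), a quasi-normal local minimizer is enhanced M-stationary in the sense of [1, Definition 2.1].*

The next example shows that $\mathcal X$ cannot be allowed to be a finite union of polyhedra in Theorem 4.1.

*Example 4.1* For $(s,z)\in\mathbb R\times\mathbb R^2$, let $\pi(s,z)$ be the projection of $z$ onto the square $[-|s|,|s|]^2$, and put

$$
\rho(s,z):=\min\big\{|s|,\ \max\{\|z\|_\infty-|s|,0\}\big\}.
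$$

The set

$$
\Omega:=\big\{(s,z,w)\in\mathbb R^5\ \big|\ \|w\|_\infty=|s|,\ \ \|w-\pi(s,z)\|_1\ge\rho(s,z)\big\}
$$

is a finite union of polyhedral cones. With $L:=\mathbb R^3\times\{0\}$, it has two properties:

$$
\mathcal N_\Omega(0)\cap L=\{0\},\tag{8}
$$

$$
(s,2w,w)\notin\Omega\quad\text{whenever }s\ne0.\tag{9}
$$

For (9), note that $\|w\|_\infty=|s|$ implies $\rho(s,2w)=|s|$ and $\|w-\pi(s,2w)\|_1\le|s|/2$.

For (8), take $(s,z,w)\in\Omega$ and any $(s',z')$. Put $\varepsilon:=\|(s,z)-(s',z')\|_1$, and let $\pi',\rho'$ be the values at $(s',z')$. Choose $w_1$ with $\|w_1\|_\infty=|s'|$ and $\|w_1-w\|_1\le2\varepsilon$. Since $\pi$ changes by at most $2\varepsilon$ in the $l_1$-norm and $\rho$ by at most $\varepsilon$, we have $\|w_1-\pi'\|_1\ge\rho'-5\varepsilon$.

If $\|w_1-\pi'\|_1<\rho'$, then $0<\rho'\le|s'|$, and $\pi'$ lies on the boundary of the square. On this boundary, $l_1$-distance and arc length agree whenever one of them is at most $|s'|$. Sliding $w_1$ away from $\pi'$ by at most $5\varepsilon$ therefore restores the inequality.

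In either case, there is $w'$ with $(s',z',w')\in\Omega$ and $\|w'-w\|_1\le7\varepsilon$. Every Fréchet normal $(a,b)\in\mathbb R^3\times\mathbb R^2$ to $\Omega$ thus satisfies $\|a\|_\infty\le7\|b\|_\infty$. So does every limiting normal, which proves (8).

Now let $\beta$ be a semialgebraic $C^1$ function with $\beta(u)=u$ on $[-1,1]$ and $\beta'(u)=0$ for $|u|\ge2$. Put $e(t,u):=t^2\beta(u/t^2)$ for $t\ne0$, and $e(0,u):=0$. This function is locally Lipschitz and differentiable everywhere, with $\nabla e(0,0)=0$. Consider the equations

$$
s-t^2=0,\qquad z_1-2e(t,w_1)=0,\qquad z_2-2e(t,w_2)=0,\tag{10}
$$

regarded as three complementarity pairs with $H_l\equiv1$. Their gradients at the origin form a basis of $\{0\}\times L$.

On $\mathcal X:=\mathbb R\times\Omega$, a solution of (10) with $t\ne0$ would have $s\neq0$ and $z=2w$, contrary to (9). The origin therefore minimizes $f:=t$. However, the $t$-component of (i) gives $\alpha=0$, and then (8) gives $\gamma=0$. Thus (i)–(iii) cannot hold together.

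The set $\Omega$ does have quasi-normal descriptions. Like any finite union of polyhedra, it is the solution set of finitely many concave piecewise affine inequalities, to which [1, Theorem 2.2] applies. Comparing the example with Theorem 4.1 shows that no quasi-normal description with a convex abstract set makes (1) exact.

**Theorem 4.2** *Consider constraints as in (MPEC) in variables $(x,u)\in\mathbb R^5\times\mathbb R^r$, $r\ge0$, with $h,g$ Lipschitz, $G,H$ of class $C^1$ and $\mathcal X$ convex. Let $(0,u^*)$ be a quasi-normal feasible point near which $\mathcal C\subset\Omega\times\mathbb R^r$. Assume that $\mathcal C$ is semialgebraic near this point, or that $h,g$ are lexicographically smooth at it. Then there is $v\in L\setminus\{0\}$ such that*

$$
(v,0)\in\Lambda(0,u^*)\qquad\text{and}\qquad v\notin\mathcal N_\Omega(0).
$$

*In particular, for $r=0$ and $\mathcal C=\Omega$, the inclusion (1) is strict, whatever the number of constraints and whatever the Lipschitz functions used.*

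*Proof* Add a free variable $t$ and the three pairs (10), and minimize $t$. By (9), all feasible points near $(t,x,u)=(0,0,u^*)$ have $t=0$, so this point is a local minimizer. Theorem 4.1 applies, through (a) or through (b) with the three new pairs deleted. It gives multipliers satisfying (i)–(iv).

The $t$-component of (i) yields $\alpha=0$. Let $v\in L$ be the vector formed by the multipliers of (10). By (ii) and (iv), the other multipliers form a quasi-normal multiplier of the original constraints. Hence (i) says that $(v,0)\in\Lambda(0,u^*)$.

If $v=0$, that multiplier is nonzero by (iii), contradicting quasi-normality. So $v\ne0$, and $v\notin\mathcal N_\Omega(0)$ by (8). □

*Remark 4.1* In every such reformulation, $(0,u^*)$ is enhanced M-stationary for the linear objective $-\langle v,x\rangle$. Yet the estimate in Example 4.1 shows that this objective can be decreased at a uniform rate from every point of $\Omega$. The reformulations covered include all those by affine complementarity constraints with auxiliary variables.

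## 5 Conclusions

At flat parts of the feasible set, quasi-normal Lipschitz systems reduce to the concave systems of [1]. Without an abstract set, they therefore obey the same bound on the number of constraints as affine systems. With a convex abstract set, they cannot reproduce the limiting normal cone of every finite union of polyhedra. These lower bounds concern quasi-normality as defined in [1], with one subdifferential for each constraint.

The reduction also removes continuous differentiability from the enhanced Fritz John conditions under the hypotheses of Theorem 4.1. We do not know whether the convex hulls in its last assertion can be omitted for arbitrary Lipschitz data.
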